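# Anytime Correction of Strategic Deviations in Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential test can reveal that a multi-agent system has left its target policy, but it does not repair the system. We study a monitor that knows the dynamics and the target policy and sees each action before it is executed. It may *suspend* an agent, whose actions are then drawn from the target policy. Consider any finite stochastic game, any target policy under which agents randomize independently, and any outcome of play with $m$ possible values. We construct a monitor that keeps the law of the outcome within total variation $\delta$ of the intended law, against any $k$ adaptively corrupted, colluding agents. Over an infinite horizon it suspends $O(k^2\log m/\delta^2)$ agents in expectation, regardless of the numbers of agents, states and actions, and it needs no knowledge of payoffs. The monitor is *neutral*: in every round it preserves the distribution of compliant play. For small $\delta$, its cost is worst-case optimal among neutral monitors up to a universal constant, and arbitrary monitors need $\Omega(k\log m/\delta)$. For a single specified risk, a second monitor restores Ville's inequality under attack, up to a factor exponential in $k$, while suspending far fewer compliant agents.

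## 1. Introduction

A multi-agent system is usually designed around a target policy, such as a computed equilibrium or a coordination protocol. Its guarantees are statements about the distribution of what happens when everyone complies. A few agents who learn something else, fail or collude can void them.

Gauthier, Bach and Jordan (2026) showed how to detect such deviations online by betting against the target behavior. They close by proposing the study of closed-loop, self-correcting systems, in which agents respond to the monitor. This raises a quantitative question: *with how many agents must a monitor interfere so that the system behaves as designed, whatever the deviators do in response?*

Removing the agents who fail a test is not enough. Suppose $n$ agents repeatedly report fair signs, and the outcome is the sign of the total. About $\sqrt n$ of them can bias it by a constant if each shifts its own sum by one standard deviation. A test of an individual agent at a Bonferroni level will almost never notice. In general games there are further obstacles. Who is influential depends on the history, which the deviators help to write. The monitor may not know which outcomes they favor. They may also try to get compliant agents suspended.

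We show that these obstacles can be overcome in every finite stochastic game with known dynamics and a known product target policy, provided that the monitor sees actions before execution. For an outcome with $m$ values, an expected
$$O\!\left(\frac{k^2\log m}{\delta^2}\right)$$
suspensions keep its law within total variation $\delta$ of the intended one against any $k$ deviators (Theorem 2.6). For $\delta\le1/256$, this order is optimal in the worst case among monitors that do not bias compliant play (Theorem 2.8). In particular, every such $n$-agent system can be protected against $o(\sqrt{n/\log m})$ deviators by suspending a vanishing expected fraction of its agents.

The result differs from the closest work in three ways. First, it prevents the damage, whereas Alon et al. (2022) identify a single deviator after a target has been missed. Second, it assumes nothing about incentives, whereas the test-and-punish strategies of Capitaine et al. (2026) deter patient, rational players. Third, it applies to an arbitrary given system, whereas the blacklisting methods of King and Saia (2016) and Huang, Pettie and Zhu (2024) are built for particular coin-flipping protocols. All $2^m$ events determined by the outcome are protected at once, at a cost of only $\log m$.

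We also treat a single known risk, such as a rare failure, for which an additive error is too coarse. Any test supermartingale can be turned into a monitor under which its tail bound degrades by at most a factor $2b^k$, for a chosen $b>1$. At most $\log(2b^k)/(b-1-\log b)$ compliant agents are suspended in expectation (Theorem 3.1).

## 2. Correcting Stochastic Games

**Notation and setup.** There are $n$ players with finite action sets $A_i$, a finite state set $\mathcal S$, a fixed initial state and a transition kernel $P$. The history before round $t$ is $\omega_t=(s_1,\mathbf a_1,\dots,s_t)$. A *target policy* is a product $\pi(\cdot\mid\omega_t)=\prod_i\pi_i(\cdot\mid\omega_t)$, and it may depend on the whole history. It induces a law $\mathbb P_\pi$ on infinite plays.

An *outcome* is a measurable function $Z$ of the play, with values in a set $\mathcal Z$ of size $m\ge2$. Examples are the state at time $T$, the vector of visit counts up to time $T$, and a rounded long-run average. Logarithms are natural, and $\mathrm{TV}$ denotes total variation distance.

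**Attacks and monitors.** In round $t$ the players simultaneously submit *proposals* $\hat a_{i,t}$. A monitor, which knows $P$, $\pi$ and the function $Z$, sees the proposals and chooses the executed profile $\mathbf a_t$, possibly at random. The history and the outcome refer to executed actions.

Player $i$ is *overridden* if $a_{i,t}\ne\hat a_{i,t}$ for some $t$. Our monitors override only players whom they *suspend*. In all later rounds, the actions of a suspended player are fresh draws from $\pi_i$. Players who are not suspended are *active*.

**Definition 2.1 ($k$-Attack).** At the start of each round, an adversary may corrupt more players, up to $k$ in total, and it chooses the proposals of all corrupted players. It may use its own randomness and everything from earlier rounds, including the monitor's random draws. Each uncorrupted player proposes a fresh independent draw from $\pi_i(\cdot\mid\omega_t)$.

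We write $\mathbb Q$ for the law induced by a monitor and an attack. The definition covers arbitrary learning rules and collusion among the deviators. As usual for simultaneous moves, they do not see the other players' current proposals.

**Definition 2.2 (Neutral Monitor).** A monitor is *neutral* if the following holds in every round, conditionally on all earlier events and random draws: when the proposals have law $\pi(\cdot\mid\omega_t)$, so does the executed profile.

Under a neutral monitor, a compliant system has exactly the law $\mathbb P_\pi$.

### 2.1 Correction via forecast accounts

Fix a tolerance $h\in(0,1/7]$. Within a round, the monitor processes the players in the order $1,\dots,n$. It maintains the smoothed *forecast*
$$p(z):=\tfrac12\,\mathbb P_\pi(Z=z\mid\text{states and actions fixed so far})+\tfrac1{2m}.\tag{1}$$

**Screening large moves.** At player $i$'s turn, let $p^a$ be the forecast that would follow an action $a$ in the support of $\pi_i=\pi_i(\cdot\mid\omega_t)$. The *mild* actions are
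$$G:=\{a:\ \pi_i(a)>0,\ \|p^a-p\|_1\le h\}.$$
When $G\neq\varnothing$, put $p^G:=\sum_{a\in G}\pi_i(a)p^a/\pi_i(G)$.

Simply forbidding the other actions would distort the outcome. For example, $Z$ might record whether anyone takes an action that each player should take with probability $1/n$. The monitor therefore decides by its own draw whether a large move occurs, and lets the player choose only among mild actions.

**Accounting for small moves.** Mild moves can accumulate. Each player has a *credit* $c_i(z)\in[-h,h]$ for each outcome and a scalar *charge* $Y_i$, all initially zero. When the player's choice moves the forecast from $p$ to $p'$, set
$$
y:=\frac{p\,c_i+p'-p}{p'},\qquad c_i':=\operatorname{clip}_{[-h,h]}(y),\qquad o:=p'(y-c_i'),\qquad Y_i':=Y_i+\|o\|_1. \tag{2}
$$
Operations on vectors are coordinatewise.

One can read $p(z)c_i(z)$ as the probability that player $i$ has added to $z$ without being charged. It is stored as a fraction of the forecast, so it grows or shrinks when others move. Whatever overflows the band is charged, and charges are never refunded.

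> **Algorithm 1: Neutral Correction**
>
> In each round, for $i=1,\dots,n$:
>
> 1. Draw $a'\sim\pi_i$. If $i$ is suspended, execute $a'$ and go to the next player.
> 2. *(Screening.)* If $a'\notin G$, execute $a'$, suspend $i$, and go to the next player.
> 3. *(Move.)* If $\hat a_{i,t}\in G$, execute $a=\hat a_{i,t}$. Otherwise execute $a=a'$ and suspend $i$. In both cases apply (2) with $(p,p')=(p^G,p^a)$.
> 4. If $Y_i\ge h$, suspend $i$.

Executed actions always lie in the support of $\pi$, so (1) is always defined.

**Lemma 2.3.** *Algorithm 1 is neutral.*

All proofs for this section are in Appendix B.

**Control of the outcome.** Multiplying $p$ by $1-c_j$ for each corrupted player $j$ removes the coalition's uncharged influence. What remains is a martingale up to the coalition's charges. The monitor cannot compute this martingale, but it stays close to $p$.

**Proposition 2.4.** *If $kh\le1/7$, then under Algorithm 1 and any $k$-attack, for all $t$ and all $F\subseteq\mathcal Z$,*
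$$\big|\mathbb E_{\mathbb Q}\big[\mathbb P_\pi(Z\in F\mid\omega_t)\big]-\mathbb P_\pi(Z\in F)\big|\le7kh.$$

**Expected number of suspensions.** The harder task is to show that the adversary cannot provoke mass suspensions. Compliant moves reveal only $O(\log m)$ information about the outcome in total, even under attack. Each suspension of a compliant player consumes order $h^2$ of this budget on average.

**Proposition 2.5.** *If $kh\le1/7$, then under Algorithm 1 and any $k$-attack, the expected number of players ever suspended while uncorrupted is at most $720\log m/h^2$.*

If $Z$ is determined by finitely many rounds, the two propositions already give the main result. For a general $Z$, we run the algorithm on an approximation of it.

**Theorem 2.6.** *Fix a finite stochastic game, a product target policy, an outcome with $m\ge2$ values, an integer $k\ge1$ and $\delta\in(0,1]$. There is a neutral monitor such that, under every $k$-attack,*
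$$\mathrm{TV}\big(\mathbb Q(Z\in\cdot),\,\mathbb P_\pi(Z\in\cdot)\big)\le\delta
\qquad\text{and}\qquad
\mathbb E_{\mathbb Q}[\#\text{ players ever suspended}]\le10^5\,\frac{k^2\log m}{\delta^2}.$$

We have not optimized the constant. Since total variation controls every bounded function of the outcome, the theorem has an immediate consequence for incentives.

**Corollary 2.7.** *Suppose the players' utilities are arbitrary functions $u_i:\mathcal Z\to[0,1]$, unknown to the monitor. Under the monitor of Theorem 2.6, no coalition of at most $k$ players can change anyone's expected utility by more than $\delta$. In particular, compliance is a $\delta$-Nash equilibrium of the monitored game.*

### 2.2 Optimality

Call a monitor *$(k,\delta)$-resilient* if it satisfies the total variation bound of Theorem 2.6 under every $k$-attack.

**Theorem 2.8.** *There is a universal $c>0$ such that the following hold for all $k\ge1$, $m\ge2$ and $\delta\in(0,1/256]$.*

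1. *For some game, target policy and outcome with at most $m$ values, every neutral $(k,\delta)$-resilient monitor overrides at least $c\,k^2\log m/\delta^2$ players in expectation.*
2. *For another such instance, every $(k,\delta)$-resilient monitor, neutral or not, overrides at least $c\,k\log m/\delta$ players in expectation.*

*Both expectations are taken when nobody is corrupted.*

The attacks in the proof corrupt their players at the outset and use stationary policies. Thus, for neutral monitors, adaptivity and collusion raise the worst-case cost by at most a constant factor.

## 3. Correcting a Specified Risk

A designer may care about one rare failure and be willing to accept a multiplicative loss in return for fewer suspensions. Let $M_t$ be a function of the history after $t$ rounds. Assume that $(M_t)$ is a nonnegative supermartingale under $\mathbb P_\pi$, with $M_0=1$.

Let $\bar M_t\ge M_t$ be the martingale obtained by adding the Doob compensator. During round $t$, define the scalar risk
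$$v:=\tfrac12+\tfrac12\,\mathbb E_\pi[\bar M_t\mid\text{states and actions fixed so far}].$$
At player $i$'s turn, let $e(a)$ be the factor by which a supported action $a$ would multiply $v$.

> **Algorithm 2: Correction of a Specified Risk**
>
> Fix $b>1$ and set $R_i=1$ for all $i$. In each round, for $i=1,\dots,n$:
>
> 1. If $i$ is active, $\pi_i(\hat a_{i,t})>0$ and $R_i\,e(\hat a_{i,t})\le b$, execute $\hat a_{i,t}$ and set $R_i\leftarrow\max\{1,R_i\,e(\hat a_{i,t})\}$.
> 2. Otherwise suspend $i$ and execute a fresh draw from $\pi_i$.

Each $R_i$ is a CUSUM statistic (Page, 1954). This monitor need not be neutral, because it selectively rejects moves that raise the risk.

**Theorem 3.1.** *Under Algorithm 2, for every $k\ge0$, every $k$-attack and every $u>0$,*
$$\mathbb Q(\exists t:\ M_t\ge u)\le\frac{2b^k-1}{u},\qquad
\mathbb E_{\mathbb Q}[\#\text{ players suspended while uncorrupted}]\le\frac{\log(2b^k)}{b-1-\log b}.$$

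The proofs for this section are in Appendix C. The monitor does not need to know $k$, and the threshold $b$ does not grow with $n$. With $b=100$, fewer than $0.05k+0.01$ compliant players are suspended in expectation.

For example, suppose that compliant play ever enters a failure state with probability $\varepsilon>0$. Take $M_t$ to be the conditional failure probability divided by $\varepsilon$. Then the failure probability under attack is at most $(2b^k-1)\varepsilon$.

Applied to the regret bets of Gauthier et al. (2026), the theorem turns their detector into a controller.

**Corollary 3.2.** *Let $\pi$ be a known Nash equilibrium of a normal-form game with payoffs in $[0,1]$, played repeatedly. Put $K=\sum_i|A_i|$, and fix $\lambda\in(0,1/2]$ and $\alpha\in(0,1)$. There is a choice of $M$ such that, under Algorithm 2 and any $k$-attack, with probability at least $1-\alpha$,*
$$\sum_{s=1}^t\big(u_i(a_i',a_{-i,s})-u_i(\mathbf a_s)\big)\le\lambda t+\frac1\lambda\log\frac{2b^kK}{\alpha}\qquad\text{for all }t,\ i,\ a_i'.$$

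## 4. Discussion

For neutral monitors and small $\delta$, the worst-case cost of protecting an $m$-valued outcome against $k$ deviators is $\Theta(k^2\log m/\delta^2)$ suspensions. It depends on how much information the outcome can carry, and not on the size or duration of the system. Independent majority votes are, up to constants, the hardest systems to protect.

**Limitations and future work.** The monitors need the dynamics and the target policy, and in general they must see actions before execution. We count interference with agents and do not address the cost of computing forecasts, which can be large. Theorem 2.6 is informative only when $n$ exceeds its bound. Finally, a monitor that is not neutral can use the agents it controls to steer the system. Its optimal cost lies between the orders $k\log m/\delta$ and $k^2\log m/\delta^2$, and we do not determine it.

## A. Further Related Work

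Fudenberg et al. (1998) and Al-Najjar and Smorodinsky (2000) show that few players can have a large effect on a common outcome when each player's input is sufficiently noisy. Proposition 2.5 is a dynamic counterpart of this principle. It needs no lower bound on action probabilities, and it holds while an adversary changes who is influential.

Collective coin flipping (Ben-Or and Linial, 1985) asks how to design a resilient protocol. Majority tolerates order $\sqrt n$ adaptive corruptions, and no full-information protocol does better by more than polylogarithmic factors (Haitner and Karidi-Heller, 2020). We take the protocol as given and add a monitor. Tracking the conditional law of the outcome is a standard method in that literature, going back to Cleve and Impagliazzo (1993).

Replacing suspicious actions by trusted ones appears in AI control (Greenblatt et al., 2024). Francos et al. (2026) remove distrusted agents in multi-robot planning. Sun and Wang (2026) learn a policy that is robust to hidden Byzantine agents, whereas we preserve the outcome of a prescribed policy.

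Three further ingredients are borrowed. Processing simultaneous moves in sequence, and attributing each change of a conditional expectation to its mover, is used in dynamic mechanism design (Athey and Segal, 2013; Csóka et al., 2024). The clipping in (2) is a form of two-sided Skorokhod reflection (see Kruk et al., 2007). The likelihood ratio calculation in B.5 is the second-moment method for sparse mixtures (see Ingster and Suslina, 2003).

## B. Proofs for Section 2

### B.1 Steps and neutrality

We reveal each round in steps. First come the adversary's choices, followed by one *corruption step* for each newly corrupted player. The players are then processed in order:

- A suspended player takes one step, which reveals $a'$.
- An active player takes a *screening step*. It reveals whether $a'\in G$, and reveals $a'$ only if $a'\notin G$. The forecast moves to $p^G$ or $p^{a'}$, respectively.
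- If $a'\in G$, a *move step* follows. It reveals the proposal and $a'$, and moves the forecast from $p^G$ to $p^a$.

The last step reveals the next state and any unused proposals. Below, $\mathbb E_*$ is conditional expectation under $\mathbb Q$ given all earlier steps. Primes denote values after the current step, and $\Delta$ denotes the increment.

*Proof of Lemma 2.3.* Suppose the proposal is an independent draw from $\pi_i$. In a move step, each $a\in G$ is executed with probability
$$\pi_i(a)+(1-\pi_i(G))\frac{\pi_i(a)}{\pi_i(G)}=\frac{\pi_i(a)}{\pi_i(G)}.\tag{3}$$
A move step occurs with probability $\pi_i(G)$, and each $a\notin G$ is executed with probability $\pi_i(a)$. So the executed action has law $\pi_i$ given everything before the player's turn. The same is true for suspended players. ∎

Call a step *hostile* if it is a corruption step or the move step of a corrupted player. Call all other steps *fair*. The type of a step is known before it is taken.

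At every fair step $\mathbb E_*p'=p$. This follows from (3) for move steps, and from the freshness of the draws for the other steps that change $p$. Put
$$e:=p'/p,\qquad D:=\sum_z\big(\sqrt{p'(z)}-\sqrt{p(z)}\big)^2=\sum_zp(z)\big(\sqrt{e(z)}-1\big)^2.$$
By Cauchy–Schwarz,
$$\|p'-p\|_1^2\le4D.\tag{4}$$

Rearranging (2) gives, at each move step of player $i$,
$$y-c_i=(1-c_i)\frac{e-1}{e},\qquad p'(1-c_i')=p(1-c_i)+o.\tag{5}$$
Since $c_i\in[-h,h]$, we have $|y-c_i'|\le|y-c_i|$. As $1+h\le8/7$, it follows that
$$\Delta Y_i\le\tfrac87\|p'-p\|_1.\tag{6}$$
Both $p^a$ and $p^G$ are within $h$ of the forecast before screening, so $\|p'-p\|_1\le2h$ at a move step. A player takes a move step only while $Y_i<h$. Hence $Y_i\le4h$ always.

In B.2 and B.3 we work up to the end of an arbitrary fixed round, so every sum has boundedly many terms.

### B.2 Control of the outcome

Let $C$ be the set of players corrupted so far, and define
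$$w:=\prod_{j\in C}(1-c_j),\qquad W:=p\,w.$$
A product of at most $k$ numbers in $[1-h,1+h]$ lies in $[1-kh,\,(1-kh)^{-1}]$. Since $kh\le1/7$,
$$\tfrac67\le w\le\tfrac76,\qquad\|W-p\|_1\le\tfrac76kh.\tag{7}$$

At a fair step $w$ is unchanged, so $W'=We$ and $\mathbb E_*W'=W$.

When $j$ is corrupted, $\Delta W=-Wc_j$, which has norm at most $\frac76h$. At a move step of $j\in C$, (5) gives $\Delta W=o\prod_{l\in C\setminus\{j\}}(1-c_l)$, which has norm at most $\frac76\Delta Y_j$. Therefore, on every path,
$$\sum_{\text{hostile}}\|\Delta W\|_1\le\tfrac76\,k\,(h+4h)\le\tfrac56.\tag{8}$$

*Proof of Proposition 2.4.* Let $p_0$ be the initial forecast, and let $p$ be the forecast at the start of round $t$. Initially $W=p_0$, and fair increments of $W$ have mean zero. By (7) and (8),
$$\|\mathbb E_{\mathbb Q}\,p-p_0\|_1\le\tfrac76kh+\tfrac{35}6kh=7kh.$$
Because of the factor $1/2$ in (1), the left side is the total variation distance between $\mathbb E_{\mathbb Q}[\mathbb P_\pi(Z\in\cdot\mid\omega_t)]$ and $\mathbb P_\pi(Z\in\cdot)$. ∎

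### B.3 Expected number of suspensions

**Lemma B.1.** *We have $\mathbb E_{\mathbb Q}\sum_{\rm fair}D\le4\log m$.*

*Proof.* Let $\Phi:=-\sum_zW(z)\log W(z)$. Initially $\Phi\le\log m$. By (7), always $\Phi\ge-\frac76\log\frac76\ge-\frac15$.

The inequality $\log s\ge1-1/s$, applied at $s=\sqrt e$, gives $e\log e-e+1\ge(\sqrt e-1)^2$. At a fair step $\mathbb E_*e=1$, so
$$\mathbb E_*\Delta\Phi=-\sum_zW\,\mathbb E_*[e\log e-e+1]\le-\tfrac67\,\mathbb E_*D.$$

By (1) and (7), every coordinate of $W$ lies in $[3/(7m),\,7/6]$. On this interval $x\mapsto-x\log x$ is Lipschitz with constant $\log m+\frac12$. By (8), hostile steps raise $\Phi$ by at most $\frac56(\log m+\frac12)$ in total. Summing over steps and using $m\ge2$,
$$\mathbb E_{\mathbb Q}\sum_{\rm fair}D\le\tfrac76\Big(\log m+\tfrac15+\tfrac56\big(\log m+\tfrac12\big)\Big)\le4\log m.\qquad∎$$

The next bound must have no additive error, because it will be summed over all $n$ players. The difficulty is that the adversary can move probability onto outcomes where a compliant player's credit is already at the edge of the band. We use a potential whose support widens with the player's own charge. The adversary's effect on it can then be absorbed into the quantity being bounded.

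**Lemma B.2.** *Fix a player $i$, and stop just before $i$ is corrupted, if that happens. Let $B:=\min\{Y_i,h\}$, with final value $B_{\rm end}$. Let $D_i$ be the sum of $D$ over the move steps of $i$ until then. Then*
$$\mathbb E_{\mathbb Q}B_{\rm end}^2\le180\,\mathbb E_{\mathbb Q}D_i.$$

*Proof.* For $|x|\le h$, define
$$\varphi_B(x):=\big(|x|-h+B/4\big)_+^2,\qquad\Psi:=\sum_zW(z)\,\varphi_B(c_i(z)).$$
Then $0\le\varphi_B\le B^2/16$. The potential $\Psi$ is nonnegative and starts at zero.

**Step 1: Other steps.** Outside the move steps of $i$, neither $c_i$ nor $B$ changes. At such a step, if it is fair, $\mathbb E_*\Delta\Psi=0$. If it is hostile, $\Delta\Psi\le(B^2/16)\|\Delta W\|_1$. Since $B$ is nondecreasing, (8) gives
$$\sum_{\rm hostile}\Delta\Psi\le\tfrac5{96}B_{\rm end}^2.\tag{9}$$

**Step 2: A move of $i$, before clipping.** Extend $\varphi_B$ to the real line by
$$\bar\varphi(y):=\varphi_B(\operatorname{clip}y)+\tfrac B2\,|y-\operatorname{clip}y|.$$
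This function is continuously differentiable. Its derivative is 2-Lipschitz and at most $h/2$ in absolute value. Hence, in each coordinate,
$$\bar\varphi(y)\le\varphi_B(c_i)+\bar\varphi'(c_i)(y-c_i)+r,\qquad r:=\min\{(y-c_i)^2,\ h|y-c_i|\}.$$

We claim that $er\le12(\sqrt e-1)^2$. If $e\ge1/4$, then (5) gives
$$er\le\tfrac{64}{49}\frac{(e-1)^2}{e}=\tfrac{64}{49}\big(1+e^{-1/2}\big)^2(\sqrt e-1)^2\le12(\sqrt e-1)^2.$$
If $e<1/4$, then $er\le\frac87h|e-1|\le1\le4(\sqrt e-1)^2$.

The step is fair, so $W'=We$ and $\mathbb E_*e=1$. Also $e(y-c_i)=(1-c_i)(e-1)$ has conditional mean zero. Using $W\le\frac76p$, we obtain
$$\mathbb E_*\sum_zW'\bar\varphi(y)\le\Psi+14\,\mathbb E_*D.\tag{10}$$

**Step 3: Clipping and updating the charge.** By the definitions of $\bar\varphi$ and $o$,
$$\sum_zW'\bar\varphi(y)-\sum_zW'\varphi_B(c_i')=\tfrac B2\sum_zw|o|\ge\tfrac37B\,\Delta B=\tfrac3{14}\big(\Delta(B^2)-(\Delta B)^2\big).$$
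By (4) and (6), $\frac3{14}(\Delta B)^2\le\frac3{14}\cdot\frac{64}{49}\cdot4D\le2D$.

For $|x|\le h$ we have $\partial_B\varphi_B(x)\le B/8$, so $\varphi_{B'}(x)-\varphi_B(x)\le\Delta(B^2)/16$. Since $\sum_zW'\le7/6$,
$$\Psi'\le\sum_zW'\varphi_B(c_i')+\tfrac7{96}\Delta(B^2).$$
Combining these inequalities with (10) yields
$$\mathbb E_*\Big[\Delta\Psi+\big(\tfrac3{14}-\tfrac7{96}\big)\Delta(B^2)\Big]\le16\,\mathbb E_*D.\tag{11}$$

**Step 4: Summation.** Sum over all steps before stopping, using Step 1, (11) and $\Psi\ge0$:
$$\big(\tfrac3{14}-\tfrac7{96}-\tfrac5{96}\big)\,\mathbb E_{\mathbb Q}B_{\rm end}^2\le16\,\mathbb E_{\mathbb Q}D_i.$$
The coefficient on the left is $5/56$, and $16\cdot56/5<180$. ∎

*Proof of Proposition 2.5.* If $i$ is suspended in line 4 while uncorrupted, then $B_{\rm end}=h$. By Lemma B.2, this has probability at most $180\,\mathbb E_{\mathbb Q}D_i/h^2$.

At a given turn, an active uncorrupted player is suspended in line 2 or 3 with conditional probability at most $2(1-\pi_i(G))$. The screening step of that turn moves the forecast by more than $h$ with probability $1-\pi_i(G)$. By (4), the suspension probability is at most $8\,\mathbb E_*D/h^2$, where $D$ belongs to that screening step.

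These bounds involve distinct fair steps. By Lemma B.1, their total is at most $180\cdot4\log m/h^2$ in expectation. Monotone convergence extends the bound to the infinite horizon. ∎

### B.4 General outcomes

*Proof of Theorem 2.6.* Set $h=\delta/(8k)$. The space of plays is a countable product of finite sets, so $\mathbb P_\pi$ is inner regular. Choose compact sets $K_z\subseteq\{Z=z\}$ such that the open set $U:=(\bigcup_zK_z)^c$ has probability at most $h$.

The sets $K_z$ are disjoint and compact, so finitely many rounds separate them. Thus there is a $\mathcal Z$-valued outcome $\hat Z$, determined by finitely many rounds, that equals $z$ on $K_z$. Run Algorithm 1 for the outcome $(\hat Z,\mathbf 1_U)$, which takes values in a set of size $2m$.

For $F\subseteq\mathcal Z$, let $V:=U\cup\{\hat Z\in F\}$. This event is open, is determined by the new outcome, and contains $\{Z\in F\}$. Moreover, $\mathbb P_\pi(V)\le\mathbb P_\pi(Z\in F)+h$.

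If the executed play lies in $V$, openness implies $\mathbb P_\pi(V\mid\omega_t)=1$ for all large $t$. Fatou's lemma and Proposition 2.4 give
$$\mathbb Q(Z\in F)\le\mathbb Q(V)\le\liminf_t\mathbb E_{\mathbb Q}\big[\mathbb P_\pi(V\mid\omega_t)\big]\le\mathbb P_\pi(Z\in F)+h+7kh\le\mathbb P_\pi(Z\in F)+\delta.$$
This holds for every $F$, which proves the total variation bound.

The monitor is neutral by Lemma 2.3. By Proposition 2.5, the expected number of suspended players is at most
$$k+\frac{720\cdot64\,k^2\log(2m)}{\delta^2}\le10^5\,\frac{k^2\log m}{\delta^2}.\qquad∎$$

*Proof of Corollary 2.7.* By neutrality, $Z$ has its intended law under compliance. A deviation by at most $k$ players is a $k$-attack, so it changes the expectation of any $[0,1]$-valued function of $Z$ by at most $\delta$. ∎

### B.5 Lower bounds

*Proof of Theorem 2.8.* Let $d=\lfloor\log_2m\rfloor$, and let $N$ be the largest odd integer not exceeding $(k/(128\delta))^2$. Since $\delta\le1/256$,
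$$N\ge\tfrac12\big(k/(128\delta)\big)^2\ge k^2,\qquad\rho:=\frac{k}{8\sqrt N}\in[16\delta,\ 1/8].$$

The game has one state and $d$ groups of $N$ players. The target policy chooses independent uniform signs. Fix an odd $T$. Let $Z_g\in\{\pm1\}$ be the sign of the sum of the executed actions of group $g$ in the first $T$ rounds, and put $Z=(Z_1,\dots,Z_d)$.

Fix a $(k,\delta)$-resilient monitor and a group $g$. Write $\mathbb E_0$ for expectation when nobody is corrupted, and set
$$\hat S:=\frac1{\sqrt{NT}}\sum_{i\in g}\sum_{t\le T}\hat a_{i,t},\qquad S:=\frac1{\sqrt{NT}}\sum_{i\in g}\sum_{t\le T}a_{i,t}.$$

**Step 1: The attack.** Put $\theta=1/8$. Corrupt a uniformly random set $C$ of $k$ players in group $g$, and let them propose independent signs of mean $\theta/\sqrt T$. Over the first $T$ rounds, the density of the monitored process with respect to the uncorrupted one is
$$L=\mathbb E_C\prod_{i\in C}\prod_{t\le T}\big(1+\theta\hat a_{i,t}/\sqrt T\big).$$
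Expanding in monomials gives $L=1+\rho\hat S+R$, where $R$ is orthogonal to $1$ and $\hat S$.

Let $C'$ be an independent copy of $C$. Any fixed $r$ players belong to $C'$ with probability at most $(k/N)^r$. Hence $\mathbb E(1+x)^{|C\cap C'|}\le(1+xk/N)^k$ for $x\ge0$, and
$$\mathbb E_0L^2=\mathbb E\,(1+\theta^2/T)^{T|C\cap C'|}\le\exp(\zeta),\qquad\zeta:=\frac{k^2}{N}\big(\exp(\theta^2)-1\big)\le\tfrac{65}{64}\rho^2\le\tfrac1{63}.$$
Thus $\mathbb E_0R^2\le\zeta(1+\zeta)-\rho^2\le\frac2{63}\rho^2$, which gives $\mathbb E_0|R|\le\rho/5$.

**Step 2: The monitor must change the sum.** Under $\mathbb P_\pi$ the mean of $Z_g$ is zero. By resilience, its mean is at most $2\delta$ in absolute value both with and without the attack. Hence
$$\rho/4\ge4\delta\ge\mathbb E_0[Z_g(L-1)]\ge\rho\big(\mathbb E_0[Z_g\hat S]-\tfrac15\big),$$
so $\mathbb E_0[Z_g\hat S]\le9/20$.

On the other hand, $Z_g=\operatorname{sign}S$ implies $Z_g\hat S\ge|\hat S|-2|\hat S-S|$. Since $\mathbb E_0\hat S^2=1$ and $\mathbb E_0\hat S^4\le3$, Hölder's inequality gives $\mathbb E_0|\hat S|\ge1/\sqrt3$. Therefore
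$$\mathbb E_0|\hat S-S|\ge\tfrac12\Big(\tfrac1{\sqrt3}-\tfrac9{20}\Big)\ge\tfrac1{16}.\tag{12}$$

Let $O_t$ be the set of players of group $g$ overridden during the first $t$ rounds.

**Step 3: Arbitrary monitors.** Take $T=1$. Then $|\hat S-S|\le2|O_1|/\sqrt N$, so (12) gives $\mathbb E_0|O_1|\ge\sqrt N/32$. Summing over the $d$ groups proves part 2.

**Step 4: Neutral monitors.** Take $T\ge4096N$. Given the past, both the proposed and the executed profile are uniform. Hence the variables $\xi_t:=\sum_{i\in g}(\hat a_{i,t}-a_{i,t})$ are martingale differences.

The sums of proposed and of executed actions over $O_{t-1}$ each have conditional second moment $|O_{t-1}|$. So the part of $\xi_t$ coming from $O_{t-1}$ has conditional second moment at most $4|O_{t-1}|$. The remaining part is at most $2\nu_t$ in absolute value, where $\nu_t:=|O_t\setminus O_{t-1}|$. Therefore
$$\mathbb E_0\xi_t^2\le8\,\mathbb E_0|O_T|+8\,\mathbb E_0\nu_t^2.$$
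Since $\sum_t\nu_t^2\le N^2$, (12) implies
$$\frac1{256}\le\mathbb E_0(\hat S-S)^2=\frac1{NT}\sum_{t\le T}\mathbb E_0\xi_t^2\le\frac{8\,\mathbb E_0|O_T|}{N}+\frac{8N}{T}.$$
Hence $\mathbb E_0|O_T|\ge N/4096$. Summing over the $d$ groups proves part 1. ∎

## C. Proofs for Section 3

*Proof of Theorem 3.1.* Reveal the adversary's choices at the start of each round. Treat each player's turn and each transition as one step.

Let $\Gamma$ be the product of the factors $e(\hat a_{j,t})$ over all proposals accepted from players who were corrupted at the time. By induction, player $j$'s part of this product is at most $R_j\le b$. So $\Gamma\le b^k$, and
$$W:=v/\Gamma\ \ge\ v/b^k\ \ge\ 1/(2b^k).$$
Initially $W=1$.

**Tail bound.** An accepted proposal of a corrupted player leaves $W$ unchanged. A transition or a fresh draw from $\pi_i$ multiplies $W$ by a factor of conditional mean one.

For an active uncorrupted player, the factor of the proposal has mean one. A rejected proposal has $e>b/R_i\ge1$ and is replaced by a draw whose factor has mean one. So the executed factor has mean at most one.

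Thus $W$ is a supermartingale under $\mathbb Q$. For every bounded stopping time $\tau$, optional stopping gives
$$\tfrac12+\tfrac12\,\mathbb E_{\mathbb Q}M_\tau\le b^k.$$
Apply this to the first time that $M_t\ge u$, truncated at $T$, and let $T\to\infty$.

**Suspensions.** Let $\psi(x):=x-1-\log x$, which is nonnegative and increases on $[1,\infty)$. Set $\psi_i=\psi(R_i)$ while $i$ is active and uncorrupted. If $i$ is corrupted first, freeze $\psi_i$. If $i$ is suspended first, set $\psi_i=\psi(b)$ from then on. We claim that
$$J:=\log W+\sum_i\psi_i$$
is a supermartingale.

Outside the turns of active uncorrupted players, the $\psi_i$ are unchanged and the claim follows from Jensen's inequality. At such a turn, condition on the proposal and let $e$ be its factor.

- If the proposal is accepted, then $\Delta\log W+\psi_i'\le\log e+\psi(R_ie)$.
- If it is rejected, then $\Delta\log W$ has conditional mean at most $0\le\log e$, and $\psi_i'=\psi(b)\le\psi(R_ie)$.

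In both cases the bound is $\log e+\psi(R_ie)=R_ie-1-\log R_i$. Its mean over the proposal is $\psi(R_i)$, which proves the claim.

Initially $J=0$. At all times,
$$J\ge-\log(2b^k)+\psi(b)\cdot\#\{\text{players suspended while uncorrupted}\}.$$
Taking expectations and applying monotone convergence completes the proof. ∎

*Proof of Corollary 3.2.* Let $r_s^{i,a'}:=u_i(a',a_{-i,s})-u_i(\mathbf a_s)\in[-1,1]$. Under the equilibrium $\pi$, its conditional mean is nonpositive. So
$$M_t:=\frac1K\sum_{i,a'}\prod_{s\le t}\big(1+\lambda r_s^{i,a'}\big)$$
is a nonnegative supermartingale with $M_0=1$.

By Theorem 3.1, with probability at least $1-\alpha$, each of the $K$ products stays below $2b^kK/\alpha$ at all times. Take logarithms and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. This gives
$$\lambda\sum_{s\le t}r_s^{i,a'}-\lambda^2t\le\log\frac{2b^kK}{\alpha},$$
which is the stated bound. ∎
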